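# A parallel law for the heat cost of quantum pattern generation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A device that writes a pattern symbol by symbol, knowing no more about the future than the past reveals, generally dissipates heat. With classical memory, the least Landauer cost is the pattern's one-step crypticity $\chi^+$. We determine how far quantum memory can lower it. For every stationary ergodic pattern with finitely many causal states in both time directions, exact finite quantum generators bring the cost down to $\chi^+\chi^-/(\chi^++\chi^-)$, up to an arbitrarily small excess. Here $\chi^-$ is the classical cost of the reversed pattern. No better bound in terms of these two costs exists. For irreducible Markov patterns we find an exact variational formula for the optimum. For the perturbed coin with rare flips, the optimum is asymptotically half the classical cost, whereas the simplest quantum model saves a vanishing fraction. Unless the flip probability is $0$, $\frac12$ or $1$, no finite memory attains the coin's optimum.

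&nbsp;

To continue a pattern, a machine must remember something of what it has written. To keep running, it must also forget. Garner, Thompson, Vedral and Gu [1] priced this forgetting for *prescient* generators, whose memory predicts the future exactly as well as the past does. They showed that the simplest such classical machine is also the cheapest, and that its cost is set by the pattern's crypticity [2]. They closed by asking whether the greater simplicity of quantum models could lower this cost.

Part of the answer is known. If the memory may anticipate future outputs, even classical machines can make the cost arbitrarily small [3, 4], so the question concerns prescient machines. Loomis and Crutchfield [6] showed that quantum models with one pure state per causal state [5] cost no more than their classical counterparts, although such compression never removes the dissipation entirely [7]. Thompson et al. [8] showed that these models need no more memory than the best classical model in either time direction. For Markov patterns, these results bound the heat by the smaller of the forward and reverse classical costs. More recently, Thompson et al. [9] characterized when a strict quantum advantage exists, and noted that no method was known for finding the optimal quantum machine.

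Here we optimize over all finite prescient quantum memories. We find that the forward and reverse costs combine like resistors in parallel, and that this law cannot be improved. We then characterize the optimum for Markov patterns. For the example studied in [1], approaching the optimum requires ever larger memories.

**Prescient quantum memory.** A *pattern* is a stationary ergodic process $(X_t)$ on a finite alphabet $\mathcal A$, with entropy rate $h$. Entropies $H$ are in nats, and work is in units of $k_{\rm B}T$. The causal state $S_t$ identifies those pasts $X_{\le t}$ that predict the same future, and is a function of $(S_{t-1},X_t)$ [2]. We assume throughout that there are finitely many causal states.

A *generator* consists of a finite-dimensional memory $M$, a quantum instrument $\{\mathcal E_x\}_{x\in\mathcal A}$ on it, and a measurable encoding of pasts $\overleftarrow x$ into states $\rho_{\overleftarrow x}$. We require, almost surely,

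$$\mathcal E_x(\rho_{\overleftarrow x})=P(x|\overleftarrow x)\,\rho_{\overleftarrow x x},\tag{1}$$

$$\operatorname{tr}\mathcal E_x(|v\rangle\langle v|)=P(x|\overleftarrow x)\quad\text{for all unit }v\in\operatorname{supp}\rho_{\overleftarrow x}.\tag{2}$$

Equation (1) says that the pattern is produced exactly. Equation (2) is prescience: every memory configuration compatible with a given past makes the same prediction. It holds automatically for pure encodings. The definition thus includes the finite classical machines of [1] and the quantum causal models of [5, 6, 8].

For degenerate Hamiltonians, the Landauer cost of one step, less the free energy left on the tape, is

$$W=H(M_0)-H(X_1M_1)+h=h-H(X_1|M_1).\tag{3}$$

This bounds the dissipated work from below, and is attained per copy when many generators run in parallel [6, 9]. Let $W_q$ be the infimum of $W$ over all generators.

The classical minimum [1] is the one-step crypticity

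$$\chi^+=h-H(X_1|S_1)=H(S_0|X_1S_1).$$

When the reversed pattern also has finitely many causal states, we write $\chi^-$ for its one-step crypticity. Both quantities are at most $h$.

**A parallel law for dissipation.** Our first two results give the best general relation between the classical and quantum costs. We read $0/0$ as $0$.

> **Result 1.** If a pattern has finitely many causal states in both time directions, then
> $$W_q\le\frac{\chi^+\chi^-}{\chi^++\chi^-}.\tag{4}$$
> Without the assumption on the reversed pattern, $W_q\le\chi^+h/(\chi^++h)\le h/2$.

> **Result 2.** For any $c^+,c^->0$ there is a sequence of irreducible Markov patterns with $\chi^\pm\to c^\pm$ and $W_q\to c^+c^-/(c^++c^-)$.

In particular, $W_q$ is at most half the classical cost for every time-symmetric pattern.

The machine behind Result 1 alternates between two stages. For $m$ steps it keeps a reversible history [11] of what the classical machine would have erased. This costs $m\chi^+$ and leaves a random record of about $m\chi^+$ nats.

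The record then selects phases in a superposition over the next $n$ symbols. Phases do not affect the output statistics, so prescience is preserved. Once the record is forgotten, however, they dephase the memory. A record of about $n\chi^-$ nats suffices to make these $n$ steps free. Setting $m\chi^+\approx n\chi^-$ gives (4). The dephasing is a soft-covering argument [12], and the rise and fall of the memory's entropy resembles Page's curve [13].

**The optimal cost of a Markov pattern.** Following Salvail, Schaffner and Sotáková [14], who studied leakage in two-party cryptography, we consider quantum *embeddings* of a pair of random variables $(X,Y)$. An embedding is a finite-dimensional pure state on systems $LR$, together with measurements on $L$ and $R$ whose outcomes have the joint law of $X$ and $Y$. Its two *leakages* are

$$a=I(X;R)-I(X;Y),\qquad b=I(Y;L)-I(X;Y).$$

Each is the extra information that one unmeasured side holds about the other side's outcome.

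> **Result 3.** For every irreducible Markov pattern,
> $$W_q=\inf\max\{a,b\},\tag{5}$$
> where the infimum is over embeddings of two consecutive symbols $(X_0,X_1)$.

For the lower bound, $R$ is the generator's memory and $L$ purifies it. Then $a$ is the dissipation, and prescience forces $b\le a$.

The harder direction turns an embedding of two symbols into an exact generator of the whole pattern. Our machine holds a large bank of spare copies of $R$ and swaps in a fresh one after each output. When $a=b$, used copies have the same average entropy as fresh ones. They can therefore be scrambled back into a fresh bank, using a negligible number of earlier outputs as a key.

**Simpler is no longer better.** The perturbed coin is the binary Markov pattern that flips with probability $p$ at each step. Its entropy rate is the binary entropy $h_2(p)$. For two states, define the Jensen–Shannon divergence and the affinity by

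$$\mathrm{JS}(\alpha,\beta)=H\!\left(\tfrac{\alpha+\beta}2\right)-\tfrac12H(\alpha)-\tfrac12H(\beta),\qquad\mathrm{Aff}(\alpha,\beta)=\operatorname{tr}\sqrt\alpha\sqrt\beta.$$

Let $J(c)$ be the supremum of $\mathrm{JS}$ over finite-dimensional pairs with $\mathrm{Aff}\ge c$.

> **Result 4.** Consider the perturbed coin with $p\notin\{0,\frac12,1\}$.
>
> (i) $W_q=h_2(p)-J(|1-2p|)$.
>
> (ii) $\frac12h_2(p)-7p\le W_q\le\frac12h_2(p)$.
>
> (iii) Every generator with one pure state per causal state has $W\ge h_2(p)-4p$.
>
> (iv) No generator attains $W_q$. Along any sequence of generators with $W\to W_q$, the memory dimension diverges.

The class in (iii) contains the qubit model of [5], which has the least dimension and entropy among pure-state models [8]. An example in [9] shows that a larger dimension can help, but there it helps by lowering the memory's entropy. Here the model that is simplest in both senses is beaten.

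| Generator | Dissipation | At $p=0.01$ | Fraction of classical cost as $p\to0$ |
|---|---|---|---|
| Best classical [1] | $h_2(p)$ | $0.0560$ | $1$ |
| Qubit model [5, 6] | $h_2(p)-\ln2+h_2\big(\frac12+\sqrt{p(1-p)}\big)$ | $0.0361$ | $1$ |
| Result 1 | $\frac12h_2(p)$ | $0.0280$ | $\frac12$ |
| Result 4(i), with pure $\alpha,\beta$ | $h_2(p)-h_2\big(\frac{1-\sqrt{1-2p}}2\big)$ | $0.0244$ | $\frac12$ |

*Table I. Costs for the perturbed coin with $p<\frac12$. The last two rows are achievable up to an arbitrarily small excess. By Result 4(ii), the limiting fraction $\frac12$ is optimal.*

**Discussion and outlook.** Classical prescient memory can only become more costly by storing more of the past. Quantum memory can use a surplus record to hide other information, by encoding the record in phases. For the slowly flipping coin, this effect supplies the whole leading-order advantage, and compression supplies none of it.

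Three limitations remain. The costs are Landauer values, and we make no single-shot claim. Formula (5) has no bound on dimension, so it is not by itself an algorithm. Finally, we have no exact formula for non-Markov patterns. It would also be useful to know how much memory the saving requires. A similar question is open for work extraction from quantum sources [10].

## TECHNICAL APPENDIX

We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Hilbert–Schmidt norms. Between states, $\approx$ means that the trace distance tends to zero as $n\to\infty$. Besides data processing, we use two standard facts.

- *Gentle measurement.* Projecting a state onto a subspace of probability $1-\epsilon$ changes it by $O(\sqrt\epsilon)$ in trace norm.
- *Continuity* [17]. If two states of $XM$ have trace distance $\epsilon$, their values of $H(X|M)$ differ by at most $2\epsilon\ln|\mathcal A|+(1+\epsilon)h_2(\frac\epsilon{1+\epsilon})$, whatever the dimension of $M$.

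**Lemma 1 (Block generators).** *For each causal state $s$, let*

$$|\Psi_s\rangle=\sum_{x\in\mathcal A^N}\sqrt{P(x|s)}\,|x\rangle|v_{s,x}\rangle,$$

*where the $v_{s,x}$ are unit vectors in a finite-dimensional register. Suppose a fixed measurement of the last symbol and this register reveals $S_N$. Draw $s$ from the stationary law, measure the symbols in order, and let $M_j$ be the system left after $j$ of them. Then some generator has*

$$W\le h-\frac1N\sum_{j=1}^{N-1}H(X_j|M_j).$$

*For a Markov pattern, $X_t$ may be used in place of $S_t$.*

*Proof.* Take the memory space $\bigoplus_{j=0}^{N-1}M_j$. One step measures the clock $j$, then measures and emits the first remaining symbol. After the last symbol, it also reads $S_N$, discards the register and prepares $\Psi_{S_N}$.

Encode a past as the uniform mixture over $j$ of the pure state that $\Psi_{S_{-j}}$ leaves after the outcomes $x_{-j+1},\dots,x_0$. These $N$ states lie in different clock sectors, and each gives the correct law for the next symbol. Hence (1) and (2) hold. The clock is independent of the outputs, so the conditional entropy in (3) is the average of its values in the sectors. The sector $j=0$ contributes a non-negative amount. ∎

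**Reversible records.** Keep one list for each pair $(x,s')$, initially empty. At step $j$, append $S_{j-1}$ to the list labelled $(X_j,S_j)$. Let $G_m$ be the collection of lists after $m$ steps, and call $K_m=(S_m,G_m)$ the *record*.

**Lemma 2 (Size of the record).**

*(i) Given $X_j$, the records $K_{j-1}$ and $K_j$ determine each other.*

*(ii) $H(K_m)\le m\chi^++O(\ln m)$.*

*(iii) For each $\eta>0$, with probability tending to one, $K_m$ lies in a set of at most $e^{m(\chi^++\eta)}$ values, each of probability at most $e^{-m(\chi^+-\eta)}$.*

*Proof.* To go forwards, compute $S_j$ and append $S_{j-1}$. To go backwards, remove the last entry of the list $(X_j,S_j)$. This proves (i).

The product $q=\prod_jP(S_{j-1}|X_jS_j)$ depends only on $G_m$. It sums to at most one over lists of prescribed lengths, so its sum over all records is at most polynomial in $m$. The mean of $-\ln q$ is $m\chi^+$, and Gibbs' inequality gives (ii).

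A path has probability $P(s_m)\,q\,\prod_jP(x_j|s_j)$. Among paths with a given record, (i) shows that $s_j$ is determined by $x_{j+1},\dots,x_m$. Summing successively over $x_1,x_2,\dots$ shows that the record has probability at most $q$. By the ergodic theorem, the records with $|m^{-1}\ln q+\chi^+|\le\eta/2$ form the set required in (iii). ∎

**Proof of Result 1.** We may assume $\chi^+>0$. Write $N=m+n$.

Let $Z_t$ be the reverse causal state. It is a function of $X_{>t}$, given which $X_{\le t}$ and $X_{>t}$ are independent. For $m\le j\le N$ put $F_j=(X_{j+1},\dots,X_N,Z_N)$. Let $\Gamma_j$ be the record of the reversed pattern over the steps $N,N-1,\dots,j+1$. It is a function of $F_j$ and includes $Z_j$. Together with Lemma 2, this gives three properties.

(a) Given $X_{m+1},\dots,X_j$, the records $\Gamma_m$ and $\Gamma_j$ determine each other.

(b) Given $\Gamma_j$, the variable $F_j$ is independent of $X_{\le j}$.

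(c) With probability tending to one, $\Gamma_m$ lies in a set $\mathcal G$ of size at most $e^{n(\chi^-+\eta)}$.

For the second claim of Result 1, omit $Z_N$ and take $\Gamma_j=F_j$. Then (a) and (b) are trivial, and (c) holds with $h$ in place of $\chi^-$ by the Shannon–McMillan theorem. The rest of the proof is the same.

Fix $0<\eta<\chi^+$, set $m=\lceil n(\chi^-+2\eta)/(\chi^+-\eta)\rceil$, and let $n\to\infty$. For signs $\varepsilon(k,\gamma)=\pm1$ to be chosen, define

$$|\Phi_s\rangle=\sum_{x,z}\sqrt{P(x,Z_N=z|s)}\;\varepsilon(K_m,\Gamma_m)\,|x\rangle|z\rangle.$$

Appending $|S_N\rangle$ to each term gives vectors $\Psi_s$ to which Lemma 1 applies.

The appended register can be ignored when computing entropies. By martingale convergence, $S_N$ agrees with a function of the last $\lceil\sqrt N\rceil$ symbols with probability $1-o(1)$. For $j\le N-\lceil\sqrt N\rceil$, appending that function is an isometry on $M_j$. By continuity, the sums $\sum_jH(X_j|M_j)$ for $\Psi$ and $\Phi$ differ by $o(N)$. We now work with $\Phi$.

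*First stage.* For $j\le m$, the state of $M_j$ depends on the past only through $K_j$. Data processing and Lemma 2(i) give

$$H(X_j|M_j)\ge H(X_j|K_j)=h+H(K_{j-1})-H(K_j).$$

By Lemma 2(ii), these terms sum to at least $mh-m\chi^+-o(N)$.

*Second stage.* The vectors $|\phi_\gamma\rangle=\sum_f\sqrt{P(F_m=f|\Gamma_m=\gamma)}\,|f\rangle$ are orthonormal. By (b), the state of $M_m$ given $K_m=k$ is

$$\sum_\gamma\sqrt{P(\gamma|k)}\;\varepsilon(k,\gamma)\,|\phi_\gamma\rangle.$$

Average the corresponding density matrices over $k$. Restricting $k$ to the set in Lemma 2(iii), and $\gamma$ to $\mathcal G$, changes this average by $o(1)$. Let $\Xi$ be the off-diagonal part of what remains. For independent uniform signs,

$$\mathbb E\|\Xi\|_1^2\le|\mathcal G|\;\mathbb E\|\Xi\|_2^2\le|\mathcal G|\,e^{-m(\chi^+-\eta)}\le e^{-n\eta}.$$

So for some choice of signs, the average state is $\approx\sum_\gamma P(\gamma)|\phi_\gamma\rangle\langle\phi_\gamma|$.

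Start from this mixture and measure the symbols up to $j>m$. By (a) and (b), what remains is the pure state with amplitudes $\sqrt{P(F_j|\Gamma_j)}$, which depends only on $\Gamma_j$. Since $\Gamma_j$ is a function of $X_{>j}$,

$$H(X_j|M_j)\ge H(X_j|\Gamma_j)\ge H(X_j|X_{>j})=h.$$

For the actual state, this holds up to an error $o(1)$, uniformly in $j$.

Lemma 1 now gives $W_q\le m\chi^+/N+o(1)$. Let $n\to\infty$, and then $\eta\to0$. ∎

**Generators and embeddings.** Fix an irreducible Markov pattern with stationary law $\pi$. For an embedding of $(X,Y)=(X_0,X_1)$, let $\rho$ be the state of $R$, let $\sigma_x$ be its state given $X=x$, and let $\{E_y\}$ be the measurement on $R$.

Put $\tau_y=\sqrt{E_y}\rho\sqrt{E_y}/\pi_y$. This has the same entropy as the state of $L$ given $Y=y$. Since $H(L)=H(R)$ and $H(X|Y)=h$,

$$a=h-H(X|R),\qquad a-b=\sum_y\pi_y\,[H(\tau_y)-H(\sigma_y)].\tag{6}$$

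**Theorem 3 (Prescience bounds both leakages).** *Every generator yields an embedding with $b\le a=W$, in which $L$ and $R$ have the dimension of the memory.*

*Proof.* Let $R=M_0$, and let $L$ purify its stationary state. Some measurement on $L$ steers $R$ into the ensemble of memory states conditioned on $X_0$. On $R$, use the measurement $E_y=\mathcal E_y^*(\mathbb 1)$ that produces $X_1$. This is an embedding, and $a=W$ by (3) and (6).

Each $\mathcal E_y$ consists of the map $\sqrt{E_y}(\cdot)\sqrt{E_y}$ followed by a channel. Call the intermediate memory $M'$, and write $\overleftarrow X$ for $X_{\le0}$. By (2), $\sqrt{E_y}$ is proportional to an isometry on the support of $\rho_{\overleftarrow x}$. Together with stationarity, this gives

$$H(M'|\overleftarrow XX_1)=H(M_0|\overleftarrow X)=H(M_1|\overleftarrow XX_1).$$

Data processing gives $I(\overleftarrow X;M_1|X_1)\le I(\overleftarrow X;M'|X_1)$. Adding the two relations yields $H(M_1|X_1)\le H(M'|X_1)$. That is, $\sum_y\pi_yH(\sigma_y)\le\sum_y\pi_yH(\tau_y)$, and (6) gives $b\le a$. ∎

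The next construction is related to the multi-copy and embezzling catalysts of [15]. Put $\mu=\sum_yH(\sigma_y)$ and $g=\lceil n^{3/4}\rceil\ln2$.

**Lemma 4 (A bank of spare memories).** *Suppose $a=b$. For each $n$ there are a finite system $C$, operators $A_y$ on $RC$ with $\sum_yA_y^\dagger A_y=\mathbb 1$, and states $\Omega_0,\dots,\Omega_n$ of $C$, with the following properties.*

*(i) Started from $\sigma_z\otimes\Omega_0$, the first $n$ outcomes of $\{A_y\}$ follow the Markov chain started at $z$.*

*(ii) Started from $\rho\otimes\Omega_0$, the joint state of the $t$-th outcome and $RC$ is*
$$\approx\sum_y\pi_y|y\rangle\langle y|\otimes\sigma_y\otimes\Omega_t,$$
*uniformly for $1\le t\le n$.*

*(iii) Each of the states $\sigma_z\otimes\Omega_0$ and $\sigma_z\otimes\Omega_n$ is $\approx$ a state whose non-zero eigenvalues lie in $[e^{-n\mu-g},e^{-n\mu+g}]$.*

*Proof.* Let $w=\lceil n^{2/3}\rceil$. For each symbol $y$, the system $C$ holds a row of $n+w$ copies of $R$ and a pointer $k_y\in\{0,\dots,n+w-1\}$. The operator $A_y$ applies $\sqrt{E_y}$ to $R$, swaps $R$ with cell $k_y$ of row $y$, and advances $k_y$ cyclically. Define

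$$\Theta(k)=|k\rangle\langle k|\otimes\bigotimes_y\left(\tau_y^{\otimes k_y}\otimes\sigma_y^{\otimes(n+w-k_y)}\right).$$

Let $\Omega_0$ be the uniform mixture of $\Theta(k)$ over $k\in\{0,\dots,w-1\}^{\mathcal A}$. No pointer wraps around within $n$ steps. After outcome $y$, the system $R$ is therefore an untouched copy of $\sigma_y$, which proves (i).

Writing $e_y$ for a unit step of pointer $y$, we have

$$A_y\,[\rho\otimes\Theta(k)]\,A_y^\dagger=\pi_y\,\sigma_y\otimes\Theta(k+e_y).$$

Also $\sum_y\pi_y\sigma_y=\rho$. By induction, the joint state at step $t$ is bounded in operator order by

$$w^{-|\mathcal A|}\sum_y\pi_y|y\rangle\langle y|\otimes\sigma_y\otimes\sum_{k\in\{0,\dots,w-1+t\}^{\mathcal A}}\Theta(k).$$

Let $B_t$ contain those $k$ in this sum with $-n^{3/5}\le k_y-t\pi_y\le w+n^{3/5}$ for all $y$. Let $\Omega_t$ be the uniform mixture of $\Theta(k)$ over $B_t$.

Symbol counts have variance $O(n)$, so the pointers lie in $B_t$ with probability $1-O(n^{-1/5})$. Moreover $|B_t|\le(1+o(1))w^{|\mathcal A|}$. After projection onto $B_t$, the state thus has trace $1-o(1)$ and is bounded by $1+o(1)$ times the state claimed in (ii). This proves (ii).

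For (iii), sample an eigenvalue $\lambda$ of either state according to its weight. Given $k$, the variable $-\ln\lambda$ is a sum of $O(n)$ independent bounded terms and a constant of size $O(\ln n)$. Its mean is

$$(n+w)\mu+\sum_yk_y[H(\tau_y)-H(\sigma_y)]+O(\ln n)=n\mu+O(w).$$

Here we used (6), $a=b$, and $k_y=t\pi_y+O(w)$ with $t\in\{0,n\}$. Chebyshev's inequality gives (iii). ∎

The bank alone is not a prescient generator, because it starts from a mixed state that is not fixed by the past. We repair this with random isometries, in the spirit of [16], and let earlier outputs choose among them.

**Theorem 5 (Every embedding is achievable).** *For every embedding, $W_q\le\max\{a,b\}$.*

*Proof.* We may assume $h>0$. Then no cycle of the chain consists only of transitions of probability one. Hence the largest probability $P(u|z)$ of a word $u$ following a symbol $z$ decays exponentially with the length of $u$.

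*Balancing.* The embedding $\sum\sqrt{P(x,y)}\,|x\rangle_L|x,y\rangle_R$ has leakages $(h,0)$. Likewise, $\sum\sqrt{P(x,y)}\,|x,y\rangle_L|y\rangle_R$ has leakages $(0,h)$. Superposing two embeddings, with orthogonal flags on both sides, averages their leakages. Mixing with one of these two embeddings therefore gives $a=b$ without increasing the maximum.

*A provisional machine.* Fix a number of rounds $\nu$, and let $n\to\infty$. Round $i$ uses the space $\mathcal H_i$ consisting of $RC$ and an idle register of dimension $e^{4gi}$.

Let $\omega^{\rm in}_{i,z}$ and $\omega^{\rm out}_{i,z}$ be the approximations of $\sigma_z\otimes\Omega_0$ and $\sigma_z\otimes\Omega_n$ from Lemma 4(iii), each tensored with the maximally mixed idle state. Put $\mathcal H_0=\mathbb C$ and $\omega^{\rm out}_{0,z}=1$. Draw $X_0$ from $\pi$.

Given the previous symbol $z$, round $i$ does three things:

1. It emits a key word $u$ of length $\ell_i$ with probability $P(u|z)$. Call its last symbol $z'$.
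2. It applies an isometry $U_{z,u}:\mathcal H_{i-1}\to\mathcal H_i$.
3. It runs the bank for $n$ steps.

Its Kraus operators are $\sqrt{P(u|z)}\,A_{y_n}\cdots A_{y_1}U_{z,u}$, one for each output word.

Abbreviate $\omega=\omega^{\rm out}_{i-1,z}$ and $\omega'=\omega^{\rm in}_{i,z'}$. The eigenvalue bounds give

$$\operatorname{rank}\omega\cdot\operatorname{tr}\omega'^2\le e^{-2g}.\tag{7}$$

They also bound $\operatorname{rank}\omega'\cdot\operatorname{tr}\omega^2$ by $e^{6g}$ for $i\ge2$, and by $e^{n\mu+6g}$ for $i=1$. We can therefore take $\ell_1=O(n)$, and $\ell_i=O(g)$ for $i\ge2$, such that

$$\max_uP(u|z)\cdot\operatorname{rank}\omega'\cdot\operatorname{tr}\omega^2\le e^{-2g}.\tag{8}$$

*Random isometries.* Independently for each $(z,u)$, let $V_{z,u}=\sqrt{\omega'}\,G$, where $G:\operatorname{supp}\omega\to\mathcal H_i$ has independent standard complex Gaussian entries. By (7), $\operatorname{rank}\omega'\ge\operatorname{rank}\omega$, so $V$ is almost surely injective. Let $U$ be the isometry in its polar decomposition, extended isometrically to $\mathcal H_{i-1}$.

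For a unit vector $v\in\operatorname{supp}\omega$, Gaussian moments give

$$\mathbb E\|(V-U)v\|^2\le\mathbb E\|(V^\dagger V-\mathbb 1)v\|^2=\operatorname{rank}\omega\cdot\operatorname{tr}\omega'^2\le e^{-2g}.\tag{9}$$

They also give $\mathbb E\,V\omega V^\dagger=\omega'$ and $\mathbb E\|V\omega V^\dagger-\omega'\|_2^2=\operatorname{tr}\omega^2$. By independence and (8), for fixed $z$ and $z'$,

$$\mathbb E\,\Big\|\sum_{u\text{ ending in }z'}P(u|z)\big(V_{z,u}\,\omega\,V_{z,u}^\dagger-\omega'\big)\Big\|_1\le e^{-g}.\tag{10}$$

Finally, for a word $\mathbf y$ of length $n$, put $A_{\mathbf y}=A_{y_n}\cdots A_{y_1}$ and $T_{\mathbf y}=\sqrt{\omega'}A_{\mathbf y}^\dagger A_{\mathbf y}\sqrt{\omega'}$. The variable $\|A_{\mathbf y}Vv\|^2$ has mean $\operatorname{tr}T_{\mathbf y}$ and variance $\operatorname{tr}T_{\mathbf y}^2$. Because of the idle register, this variance is at most $e^{-4g}(\operatorname{tr}T_{\mathbf y})^2$. Hence

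$$\mathbb E\sum_{\mathbf y}\Big|\,\|A_{\mathbf y}Vv\|^2-\operatorname{tr}T_{\mathbf y}\Big|\le e^{-2g}.\tag{11}$$

By Lemma 4(i), the law $\operatorname{tr}T_{\mathbf y}$ is within $o(1)$ of $P(\mathbf y|z')$ in total variation.

*Induction over rounds.* We choose the isometries so that two statements hold after each round $i$. Both are true for $i=0$.

(A) The joint law of $X_0$ and all outputs so far is within $o(1)$ of the pattern's law.

(B) The state of the last symbol and the memory is $\approx\sum_z\pi_z|z\rangle\langle z|\otimes\omega^{\rm out}_{i,z}$.

Suppose they hold after round $i-1$, with the earlier isometries fixed. By (B), (9) and (10), the state of $z'$ and the memory just after the isometry is within $o(1)$, in expectation, of $\sum_{z'}\pi_{z'}|z'\rangle\langle z'|\otimes\omega^{\rm in}_{i,z'}$.

Given all symbols before round $i$, the incoming memory is a unit vector $v$ that does not depend on the new isometries. By (B), we may replace $v$ by a unit vector in $\operatorname{supp}\omega$ at an average cost of $o(1)$. Then (9) and (11) show that the conditional law of this round's outputs has expected error $o(1)$.

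Fix isometries for which both errors are $o(1)$. This proves (A). Lemma 4(ii) now describes the state after every step of the bank, which proves (B). By continuity, it also shows that after each such step the entropy of the last symbol given the memory is $H(X|R)+o(1)=h-a+o(1)$.

*Making the pattern exact.* Let $N=\nu n+\sum_i\ell_i$. Let $\xi_{s,x}\in\mathcal H_\nu$ be the vector produced by the Kraus operators when $X_0=s$ and the full output is $x$. Put $|\tilde\Psi_s\rangle=\sum_x|x\rangle|\xi_{s,x}\rangle$.

Suppose $j$ is a step of the bank other than the last in its round. The later Kraus operators depend only on later symbols. The remainder $M_j$ of $\tilde\Psi_s$ is therefore the image of the provisional machine's memory under a fixed isometry, and $H(X_j|M_j)=h-a+o(1)$.

Now define $\Psi_s$ as in Lemma 1 with $v_{s,x}=\xi_{s,x}/\|\xi_{s,x}\|$, using any unit vector when $\xi_{s,x}=0$. By (A),

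$$\sum_s\pi_s\|\Psi_s-\tilde\Psi_s\|^2\le\sum_{s,x}\pi_s\Big|P(x|s)-\|\xi_{s,x}\|^2\Big|=o(1).$$

The conditional entropies thus change by $o(1)$. The excluded steps form a fraction $O(1/\nu)+o(1)$ of the block, and their conditional entropies are non-negative. Lemma 1 gives $W_q\le a+O(1/\nu)+o(1)$. Let $n\to\infty$, and then $\nu\to\infty$. ∎

**Proof of Result 3.** Combine Theorems 3 and 5. ∎

**Corollary 6 (Independence of stride).** *For an irreducible aperiodic Markov pattern, the optimal dissipation per cycle is $W_q$, however many symbols are written in each cycle.*

*Proof.* Blocks of any fixed length form an irreducible Markov pattern, and consecutive blocks have mutual information $I(X_0;X_1)$. Keeping only the two adjacent symbols turns an embedding of two blocks into one of $(X_0,X_1)$ without increasing either leakage. Conversely, the rest of each block can be sampled from its boundary symbol, which changes neither leakage. Apply Result 3. ∎

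**Sharpness of the parallel law.** When two bits rarely disagree, the two sides of an embedding share a single budget of uncertainty, to leading order.

**Lemma 7 (Rare disagreements).** *Let $X,Y$ be bits with $\delta=P(X\ne Y)>0$. Every embedding has a number $\theta\in[0,1]$ such that*

$$H(X|R)\le\theta\,\delta\ln\frac1\delta+7\delta,\qquad H(Y|L)\le(1-\theta)\,\delta\ln\frac\kappa\delta+7\delta.$$

*One may always take $\kappa=1$. If $P(X=0,Y=1)=0$, one may take $\kappa=P(X=1)$.*

*Proof.* We begin with a bound on relative entropy, based on a standard integral representation (cf. [18]). Let $\alpha$ and $\gamma>0$ be states, and put $\Delta=\alpha-\gamma$. Take matrix elements between eigenvectors of $\gamma$ on the left and of $\alpha$ on the right. Taylor's formula for $u\ln u$ gives

$$D(\alpha\|\gamma)=\int_0^1\sum_{ij}\frac{(1-t)|\Delta_{ij}|^2}{(1-t)\gamma_i+t\alpha_j}\,dt.$$

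The integrand is at most $\|\gamma^{-1/2}\Delta\|_2^2$. If $\Delta=\sqrt\gamma\,A+B\sqrt\alpha$, the Cauchy–Schwarz inequality also bounds it by $\|A\|_2^2+\|B\|_2^2/t$. So for any $t_0\in(0,1]$,

$$D(\alpha\|\gamma)\le t_0\|\gamma^{-1/2}\Delta\|_2^2+\|A\|_2^2+\|B\|_2^2\ln(1/t_0).\tag{12}$$

By Naimark dilation, we may take both measurements to be projective. Write the pure state as a matrix $\Psi$ of amplitudes, with rows grouped by $X$ and columns by $Y$. Split it as $\Psi=\Lambda+Q$, where $\Lambda$ holds the two diagonal blocks. Then $\|Q\|_2^2=\delta$.

The block-diagonal parts of $\alpha=\Psi\Psi^\dagger$ and of $\Psi^\dagger\Psi$ are

$$\gamma=\Lambda\Lambda^\dagger+QQ^\dagger,\qquad\gamma'=\Lambda^\dagger\Lambda+Q^\dagger Q.$$

We have $H(X|R)=H(\gamma)-H(\alpha)=D(\alpha\|\gamma)$, and likewise $H(Y|L)=D(\Psi^\dagger\Psi\|\gamma')$.

Choose bases within the blocks that diagonalize $\gamma$ and $\gamma'$, and delete zero rows and columns. Let $Q_1$ keep the entries of $Q$ with $\gamma_i\le\gamma'_j$. Put $Q_2=Q-Q_1$ and $\theta=\|Q_1\|_2^2/\delta$. Then

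$$\Delta=(\Lambda-Q)Q^\dagger+Q_2\Psi^\dagger+Q_1\Psi^\dagger.$$

Since $(\Lambda-Q)(\Lambda-Q)^\dagger\le2\gamma$, the first term obeys $\|\gamma^{-1/2}(\Lambda-Q)Q^\dagger\|_2^2\le2\delta$. Since $Q_2^\dagger\gamma^{-1}Q_2$ is block diagonal, the second obeys

$$\|\gamma^{-1/2}Q_2\Psi^\dagger\|_2^2=\operatorname{tr}(Q_2^\dagger\gamma^{-1}Q_2\,\gamma')=\sum_{ij}|(Q_2)_{ij}|^2\frac{\gamma'_j}{\gamma_i}\le\delta.$$

Together these two terms equal $\sqrt\gamma A$ with $\|A\|_2^2\le(1+\sqrt2)^2\delta<6\delta$. By polar decomposition, the third term equals $B\sqrt\alpha$ with $\|B\|_2^2\le\theta\delta$. Finally, $-\gamma\le\Delta\le\gamma$ implies $\|\gamma^{-1/2}\Delta\|_2^2\le1$. Taking $t_0=\delta$ in (12) proves the first inequality.

The same argument for $\Psi^\dagger$, with $Q_1$ and $Q_2$ exchanged, proves the second inequality for $\kappa=1$.

If $P(X=0,Y=1)=0$, only the rows with $X=1$ contribute to $\Delta'=\Psi^\dagger\Psi-\gamma'$. Let $\gamma''\le\gamma'$ be their contribution to $\gamma'$. Then $\Delta'=\sqrt{\gamma''}\,T\sqrt{\gamma''}$ for some contraction $T$. It follows that $\|\gamma'^{-1/2}\Delta'\|_2^2\le\operatorname{tr}\gamma''=P(X=1)$, and we may take $t_0=\delta/\kappa$. ∎

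**Proof of Result 2.** Suppose $r=c^-/c^+\le1$; otherwise exchange the roles of $U$ and $V$ below. Let $\delta\to0$, and put $\kappa=\frac12\delta^{1-r}$ and $\ell=\delta\ln(1/\delta)$. Take bits $(U,V)$ with

$$P(0,0)=1-\kappa,\qquad P(1,1)=\kappa-\delta,\qquad P(1,0)=\delta.$$

Then $H(U|V)=\ell+O(\delta)$ and $H(V|U)=r\ell+O(\delta)$. By Lemma 7, every embedding of this pair has $a\ge(1-\theta)\ell-O(\delta)$ and $b\ge\theta r\ell-O(\delta)$. Therefore

$$ra+b\ge r\ell-O(\delta).\tag{13}$$

Let $(\mathbf U_t,\mathbf V_t)$ consist of $m=\lceil c^+/\ell\rceil$ independent copies of this pair, drawn independently for each $t$. The pattern $X_t=(\mathbf V_{t-1},\mathbf U_t)$ is an irreducible Markov chain. Its forward and reverse causal states are $\mathbf U_t$ and $\mathbf V_t$. Hence $\chi^+=mH(U|V)\to c^+$ and $\chi^-=mH(V|U)\to c^-$.

An embedding of $(X_0,X_1)$ also embeds each of the $m$ pairs $(U^i_0,V^i_0)$. We have $I(X_0;X_1)=mI(U;V)$. By independence,

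$$I(X_0;R)\ge\sum_iI(U^i_0;R),\qquad I(X_1;L)\ge\sum_iI(V^i_0;L).$$

Summing (13) over $i$ gives $(1+r)\max\{a,b\}\ge rc^+-o(1)$, uniformly over embeddings. By Theorem 3, $W_q\ge c^+c^-/(c^++c^-)-o(1)$. Result 1 supplies the matching upper bound. ∎

**Proof of Result 4.** Label the symbols $\pm1$, and put $c=|1-2p|\in(0,1)$.

(i) Dilate an embedding so that both measurements are projective and both sides have equal dimension. In Schmidt bases, its amplitude matrix is $\sqrt\alpha$ for some state $\alpha$. Let $F$ and $E^{\mathsf T}$ be the two $\pm1$-valued observables. Then

$$H(X|R)=\mathrm{JS}(\alpha,F\alpha F),\qquad H(Y|L)=\mathrm{JS}(\alpha,E\alpha E).$$

By Cauchy–Schwarz,

$$c^2=\big[\operatorname{tr}(\sqrt\alpha F\sqrt\alpha E)\big]^2\le\mathrm{Aff}(\alpha,F\alpha F)\;\mathrm{Aff}(\alpha,E\alpha E).$$

One of the two pairs thus has affinity at least $c$, and so $\max\{a,b\}\ge h_2(p)-J(c)$.

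Conversely, take a pair $(\alpha,\beta)$ with affinity at least $c$. Both $\mathrm{JS}$ and $\mathrm{Aff}$ are averaged by weighted direct sums of pairs. Orthogonal states have affinity zero and the largest possible divergence, $\ln2$. We may therefore assume that the affinity equals $c$.

Take the amplitude matrix $\sqrt{(\alpha\oplus\beta)/2}$. Let $F$ swap the two summands, and let $E=\operatorname{sgn}(1-2p)F$. The outcomes are unbiased with correlation $1-2p$, so this is an embedding. It has $H(X|R)=H(Y|L)=\mathrm{JS}(\alpha,\beta)$. Result 3 now gives (i).

(ii) The upper bound follows from Result 1. Lemma 7 with $\delta=p$ gives

$$a+b\ge2h_2(p)-p\ln(1/p)-14p\ge h_2(p)-14p,$$

and Theorem 3 gives the lower bound.

(iii) The two memory states produce the laws $(p,1-p)$ and $(1-p,p)$. By monotonicity of fidelity, their overlap has modulus $o\le2\sqrt{p(1-p)}$. Hence

$$H(X_1|M_1)=\ln2-h_2\!\left(\tfrac{1+o}2\right)\le o^2\le4p.$$

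(iv) By Theorem 3 and the proof of (i), a generator of dimension $d$ yields a pair of dimension at most $2d$ with $\mathrm{Aff}\ge c$ and $\mathrm{JS}\ge h_2(p)-W$. By compactness, it suffices to show that no finite-dimensional pair attains $J(c)$.

Suppose that $(\alpha,\beta)$ does. The function $J$ is non-increasing, and direct sums show that it is concave. It therefore has a supporting line at $c$, of finite slope $-\lambda\le0$. Consequently $(\alpha,\beta)$ maximizes $\mathrm{JS}+\lambda\,\mathrm{Aff}$ over all pairs. If $\lambda=0$, then $\mathrm{JS}=\ln2$ and the states are orthogonal, contradicting $\mathrm{Aff}\ge c$. So $\lambda>0$. We now improve the pair in each of two cases.

*The supports differ.* After exchanging the states if necessary, there is a unit vector $v\in\ker\alpha$ with $\langle v|\sqrt\beta|v\rangle>0$. Replace $\alpha$ by $(1-\epsilon)\alpha+\epsilon|v\rangle\langle v|$. The affinity rises by $\sqrt\epsilon\,\langle v|\sqrt\beta|v\rangle-O(\epsilon)$, while $\mathrm{JS}$ changes by $O(\epsilon\ln\frac1\epsilon)$.

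*The supports coincide.* Restrict both states to their common support, of dimension $d'$. Tensor them with two pure qubit states of overlap $1-\epsilon$. The individual entropies are unchanged, and the affinity falls by $O(\epsilon)$. The new average state has the same non-zero spectrum as

$$(1-\epsilon)\,G_0+\frac\epsilon2(\alpha\oplus\beta),\qquad G_0=\frac12\begin{pmatrix}\alpha&\sqrt\alpha\sqrt\beta\\ \sqrt\beta\sqrt\alpha&\beta\end{pmatrix}.$$

The matrix $G_0$ has rank $d'$, while $\alpha\oplus\beta$ is positive definite in dimension $2d'$. By Weyl's inequalities, $d'$ eigenvalues rise from zero to $\Theta(\epsilon)$, and the others move by $O(\epsilon)$. Thus $\mathrm{JS}$ rises by $\Theta(\epsilon\ln\frac1\epsilon)$.

In both cases, $\mathrm{JS}+\lambda\,\mathrm{Aff}$ increases for small $\epsilon$, which is a contradiction. ∎
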